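# Sharpness of the Damping Condition for Global Synchronization of P+d Teleoperation with Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional plus damping (P+d) control globally synchronizes a teleoperator if $p(\bar d_m+\bar d_s)<2\sqrt{k_mk_s}$, where $p$ is the stiffness, $k_i$ are the damping gains and $\bar d_i$ bound the delays. This paper shows that the factor 2 cannot be increased, even for robots that are fixed, known and overdamped. For each small $\varepsilon>0$, it constructs an open set of serial arms with three revolute joints, a large shoulder offset and large rotor inertias. Two copies of such an arm, with any stiffness and any common damping $k$, lose stability or global synchronization once $\bar d_m+\bar d_s\ge2(1+\varepsilon)k/p$ and each $\bar d_i\ge2\varepsilon k/p$. For overdamped gains, rapidly switching delays sustain a free motion forever, although the linearized system synchronizes under all bounded delays. A second example, whose inertia is not that of a revolute arm, covers unequal damping with constant delays. Both results apply to observer-based output feedback.

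## I. Introduction

Damping injection is a standard way to stabilize bilateral teleoperation under delays [1]. For P+d control, Lyapunov-Krasovskii analysis proves global synchronization with constant delays [2] and with time-varying delays [3], [4]. Yang, Constantinescu and Shi [5] obtain the same conclusion from velocity estimates. With its free parameters optimized, their gain condition is

$$p(\bar d_m+\bar d_s)<2\sqrt{k_mk_s}.\tag{1}$$

The damping that the operator feels therefore grows in proportion to the delay.

Condition (1) ignores the robot model, although the observers in [5] require that model. Linear analysis suggests that using it should help. For two point masses $\mu$ with damping $k$, the threshold in (1) is approached as $p\mu/k^2\to\infty$, but $k^2\ge2p\mu$ already gives stability for every constant delay [6]. One might thus expect that, for any given robot, (1) becomes very conservative as the damping grows. Delay-independent results exist for nonlinear robots, but they use other controllers, such as dynamic feedback [7].

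This paper shows that the expectation is false. At high speed, Coriolis forces can lock the ratio of two joint velocities. A sequence of such locks can guide the master and slave around opposite sides of a large circle in joint space. On that circle, the delays generate almost all the energy that the proof of (1) allows. The contributions are:

1. Compared to the sufficient conditions in [2]–[5], it gives a necessary condition that matches (1) within a factor $1+\varepsilon$, for suitable three-joint arms with equal damping and comparable delay bounds. The arms depend on $\varepsilon$, but not on the gains or the delay bounds.
2. Compared to linear analysis such as [6], it covers arbitrarily overdamped gains, for which the linearization synchronizes under all bounded delays.
3. It gives one inertia matrix, with the properties used in [5] but not periodic in the joint positions, for which (1) is necessary for all gains, apart from the case of equality.

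The proof uses the classical pendulum description of passage through resonance [8], extremal aiming [9], and a standard contraction argument for delayed consensus [10]. These tools are developed below in the form needed.

## II. System Dynamics

The master and slave are identical and move freely. With gravity compensation and P+d control, their dynamics are

$$M(q_i)\ddot q_i+C(q_i,\dot q_i)\dot q_i+k_i\dot q_i=p\big[q_j(t-d_j(t))-q_i\big],\tag{2}$$

where $\{i,j\}=\{m,s\}$, $q_i\in\mathbb R^n$, and $C$ is formed from the Christoffel symbols of $M$. As in [5], the following properties and assumption hold:

- **P1.** $\lambda_1I\preceq M\preceq\lambda_2I$, with $\lambda_1>0$.
- **P2.** $\dot M-2C$ is skew symmetric.
- **P3.** $\|C(q,x)y\|\le c\|x\|\|y\|$ for some constant $c$.
- **A1.** The delays are piecewise continuous and $0\le d_i(t)\le\bar d_i$. Their rate of change is unrestricted.

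An *arm* is a serial chain with revolute joints, whose inertia may include the constant reflected inertias of geared rotors. Its inertia matrix is smooth, periodic and independent of the first joint angle.

The condition in [5, Eq. (14)] asks for $\omega_i>0$ and $\alpha_i>1$ such that

$$k_i\ge\bar d_i\omega_i+\frac{\bar d_jp^2}{4\omega_j}+\frac{k_i}{\alpha_i}.$$

Dropping the last terms, multiplying the two inequalities and applying Cauchy-Schwarz gives (1). Conversely, (1) permits $\omega_i=\frac p2\sqrt{k_i/k_j}$ with large $\alpha_i$.

*Remark 1.* The controller in [5] replaces $\dot q_i$ by an estimate in the damping term. Its estimation error remains zero if it is initially zero. Every motion of (2) constructed below is therefore also a motion of that output feedback system. The same holds for any observer with this property, however fast it converges.

## III. Arm Design

The nominal arm has a waist, a shoulder and an elbow. The shoulder and elbow axes are parallel to each other and perpendicular to the waist axis. The upper arm and forearm have unit length, and move in a plane at distance $b>2$ from the waist axis. The arm carries a unit point mass, its links are massless, and the shoulder and elbow each have rotor inertia $J$.

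Write $q=(\psi,x)$, with waist angle $\psi$ and $x=(x_1,x_2)$. In the waist frame, the payload is at $(b,Y,Z)$, where

$$Y=\cos x_1+\cos(x_1+x_2),\qquad Z=\sin x_1+\sin(x_1+x_2).$$

Its squared distance from the waist axis is $a=b^2+Y^2$. Its azimuth is $\vartheta=\psi+\chi(x)$, with $\chi=\arctan(Y/b)$. The inertia matrix $M^\circ$ is thus given by

$$\dot q^{\mathsf T}M^\circ\dot q=a\dot\vartheta^2+\dot x^{\mathsf T}H\dot x,\qquad H=JI+S(x),\qquad \dot x^{\mathsf T}S\dot x=\dot Z^2+\frac{Y^2\dot Y^2}{b^2+Y^2}.\tag{3}$$

**Theorem 1.** *For every $\varepsilon\in(0,\frac12)$ there are $b,J,\zeta>0$ and $\lambda_0>0$ with the following property. Let the master and slave be copies of any three-joint arm with $\|M-M^\circ\|_{C^1}\le\zeta$. Let $p>0$ and $k_m=k_s=k>0$ be arbitrary, and suppose that*

$$\bar d_m+\bar d_s\ge\frac{2(1+\varepsilon)k}{p},\qquad \min_i\bar d_i\ge\frac{2\varepsilon k}{p}.\tag{4}$$

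*(a) If $k^2\ge\lambda_0p$, there are piecewise constant delays obeying A1, each with at most three values, and a solution of (2) such that, for all $t\ge0$,*

$$\|\dot q_m\|\ge k,\qquad\|\dot q_s\|\ge k,\qquad\|q_m-q_s\|\ge k^2/p.$$

*(b) If $k^2<\lambda_0p$, there are constant delays obeying A1 for which the linearization at every synchronized equilibrium has a characteristic root with positive real part.*

*Moreover, $\lambda_0\le\lambda_2$, so (a) covers all overdamped gains $k^2\ge4p\lambda_2$.*

For equal bounds $\bar d_m=\bar d_s=\bar d$, every $k>p\bar d$ synchronizes these arms by (1), and every $k\le p\bar d/(1+\varepsilon)$ fails. This holds for all $p$ and $\bar d$.

*Remark 2.* For overdamped gains, linearization cannot detect the failure. In an eigenbasis of the inertia at an equilibrium, each linearized coordinate obeys $\mu\ddot\xi_i+k\dot\xi_i+p\xi_i=p\xi_j(t-d_j)$. If $k^2\ge4p\mu$, each robot is a cascade of two first-order lags of unit gain. The resulting ring reaches consensus under all bounded delays [10].

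Replacing time by $kt$ changes $(k,p,d_i)$ into $(1,p/k^2,kd_i)$ and leaves the arm unchanged. The proof therefore takes $k=1$.

For one robot, let $(F_0,F)\in\mathbb R\times\mathbb R^2$ be the right side of (2). Let $P=(M\dot q)_1$ be the waist momentum, which equals $a\dot\vartheta$ for the nominal arm. Lagrange's equations for that arm, in the coordinates $(\vartheta,x)$, are

$$\dot P=F_0-\dot\psi,\qquad H\ddot x+\Gamma(x,\dot x)+\dot x=F+\Delta,\tag{5}$$

where

$$\Gamma(x,u)=\big((u\cdot\nabla)S\big)u-\tfrac12\nabla(u^{\mathsf T}Su),\qquad \Delta=\tfrac12\dot\vartheta^2\nabla a-(F_0-\dot\vartheta+\nabla\chi\cdot\dot x)\nabla\chi .$$

The geometry gives $|\chi|\le2/b$, $\|\nabla\chi\|\le3/b$ and $\|\nabla a\|\le12$. Hence, for $v\ge1$,

$$|P|\le1,\quad|F_0|\le1,\quad\|\dot x\|\le2v\quad\Longrightarrow\quad\|\Delta\|\le30v/b.\tag{6}$$

## IV. Instability Analysis

The analysis first finds many directions in which the arm can lock. It then joins them into a slowly turning reference motion, and finally selects delays that make both robots follow this reference. Throughout, $e(\theta)=(\cos\theta,\sin\theta)$ and $e^\perp(\theta)=(-\sin\theta,\cos\theta)$.

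### A. Locking directions

Suppose that $e=e(\theta)$ is parallel to an integer vector. Lines parallel to $e$ then close modulo $2\pi$. Let $U_\theta(y)$ be the mean of $\frac12e^{\mathsf T}Se$ along the line $x\cdot e^\perp=y$. This function is periodic and real analytic. It consists of the Fourier harmonics $\nu$ of $\frac12e^{\mathsf T}Se$ with $\nu\cdot e=0$. Call $\theta$ a *locking direction* if $U_\theta$ is not constant.

Put $\phi_1=x_1$ and $\phi_2=x_1+x_2$, and let a prime denote differentiation along $e$. Assume that $\phi_1'$ and $\phi_2'$ are both nonzero. Choose nonzero even integers $n_1,n_2$ with $n_1\phi_1'+n_2\phi_2'=0$, and write $|n_1|+|n_2|=2L+2$, so that $L\ge1$. By (3),

$$e^{\mathsf T}Se=Z'^2+\sum_{r\ge1}(-1)^{r-1}b^{-2r}Y^{2r}Y'^2 .$$

Consider the coefficient of $\exp\mathrm i(n_1\phi_1+n_2\phi_2)$. The term $Z'^2$ and the terms with $r<L$ have too low a degree to contribute. For $r=L$,

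$$(2L+1)Y^{2L}Y'^2=(Y^{2L+1}Y')'+Y^{2L+1}\big(\phi_1'^2\cos\phi_1+\phi_2'^2\cos\phi_2\big).$$

The derivative does not contribute, because this harmonic is constant along $e$. The factors of the last product have nonnegative Fourier coefficients, and the required coefficient of the product is positive. The total coefficient is therefore a nonzero multiple of $b^{-2L}$, plus $O(b^{-2L-2})$.

The directions just considered are dense. Hence, *for every $\eta>0$ and all sufficiently large $b$, there is a finite set $\Theta$ of locking directions whose consecutive gaps are at most $\eta/4$.*

### B. A slowly turning reference

**Lemma 1.** *Fix $\eta\in(0,1)$, and $b,\Theta$ as above. For every sufficiently small $\kappa>0$ there is $J_0$ such that the following holds. If $J\ge J_0$ and $0<\Omega\le\kappa/(4J)$, there is a smooth curve $X(\ell)$, defined for all large $\ell$, with*

$$\|X'-e(\Omega\ell)\|\le\eta,\qquad\big\|H(X)X''+\Gamma(X,X')-\kappa e^\perp(\Omega\ell)\big\|\le\eta\kappa.\tag{7}$$

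*Remark 3.* A normal force $\kappa$ turns a constant inertia $J$, moving at unit speed, at the rate $\kappa/J$. Under nearly the same force, the arm can turn as slowly as desired. It thus imitates an arbitrarily heavy robot.

*Proof.* Take $\kappa$ so small that $\kappa+U_\theta'$ has a negative value for each $\theta\in\Theta$. Constants in $O(\cdot)$ below are independent of $J$, $\Omega$ and $\ell$.

**Step 1: Removing the nonresonant forces.** Expand

$$\Gamma(x,e(\theta))=\sum_{\nu\in\mathbb Z^2\setminus\{0\}}\Gamma_\nu(\theta)\exp(\mathrm i\nu\cdot x).$$

There is no constant term, because $\Gamma$ is linear in the derivatives of $S$.

For an integer $N$, list in increasing order all real angles $\theta_l$ such that $\nu\cdot e(\theta_l)=0$ for some $0<\|\nu\|\le N$. For large $N$, these include $\Theta$. Write $U_l=U_{\theta_l}$ and $y_l(x)=x\cdot e^\perp(\theta_l)$. The formula for $\Gamma$ gives

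$$\sum_{\nu\perp e(\theta_l)}\Gamma_\nu(\theta_l)\exp(\mathrm i\nu\cdot x)=-U_l'(y_l)\,e^\perp(\theta_l).\tag{8}$$

Choose $\beta>0$ so that the *zones* $|\theta-\theta_l|\le2\beta$ are disjoint. Let $\varphi$ be a smooth even cutoff with values in $[0,1]$, equal to 1 on $[-\beta,\beta]$ and to 0 outside $(-2\beta,2\beta)$. Put $\varphi_l(\theta)=\varphi(\theta-\theta_l)$, and define

$$w(x,\theta)=\sum_{0<\|\nu\|\le N}\Big(1-\sum_{l:\,\nu\perp e(\theta_l)}\varphi_l(\theta)\Big)\frac{\Gamma_\nu(\theta)\exp(\mathrm i\nu\cdot x)}{(\nu\cdot e(\theta))^2}.$$

This function is real, smooth and periodic. Taking first $N$ large and then $\beta$ small ensures

$$\Big\|\Gamma(x,e)+(e\cdot\nabla)^2w+\sum_l\varphi_lU_l'(y_l)\,e^\perp\Big\|\le\frac{\eta\kappa}{4}\tag{9}$$

for all $x$ and $\theta$. Indeed, by (8), the left side is at most $2\sum_{\|\nu\|>N}\sup\|\Gamma_\nu\|$ plus a term that tends to zero with $\beta$.

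Consider now the guiding system

$$\bar X'=e(\theta),\qquad J\theta'=\kappa+\sum_l\varphi_l(\theta)U_l'\big(y_l(\bar X)\big)+\sum_lu_lh_l(\theta).\tag{10}$$

Here $h_l\ge0$ is a fixed, nonzero, smooth function supported in the gap before zone $l$. These functions repeat with period $2\pi$. The constants $u_l=O(1/J)$ are chosen in Step 3.

Along (10), both $\theta'$ and $\theta''$ are $O(1/J)$. The curve $X=\bar X+w(\bar X,\theta)/J$ therefore satisfies

$$X'=e(\theta)+O(1/J),\qquad JX''=J\theta'e^\perp+(e\cdot\nabla)^2w+O(1/J).$$

By (9) and (10),

$$\big\|H(X)X''+\Gamma(X,X')-\kappa e^\perp(\theta)\big\|\le\eta\kappa/4+O(1/J).$$

It remains to find a solution of (10) with $|\theta-\Omega\ell|\le\eta/2$.

**Step 2: Crossing a zone.** In zone $l$, put $\alpha=\theta-\theta_l$, $y=y_l(\bar X)$ and $U=U_l$. Then

$$y'=\sin\alpha,\qquad J\alpha'=\kappa+\varphi(\alpha)U'(y).\tag{11}$$

Let $V(y)=\kappa y+U(y)$. Call $y_0$ *admissible* if $V'(y_0)>0$ and $V(y)>V(y_0)$ for all $y>y_0$. The largest preimage of any regular value of $V$ is admissible.

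Start (11) at $(y_0,0)$, with $y_0$ admissible. As long as $|\alpha|\le\beta$,

$$J(1-\cos\alpha)=V(y)-V(y_0).$$

Thus $\alpha$ becomes and stays positive, and $y'\ge\sqrt{(V(y)-V(y_0))/J}$. It follows that $\alpha$ reaches $\beta$.

For a fixed $y_0$, the bound $V(y)-V(y_0)\ge\kappa(y-y_0)/2$ holds for all large $y$. For large $J$, the value $\beta$ is therefore reached with $y-y_0\le J\beta^2/\kappa$. The time taken is at most

$$O(\sqrt J)+\int_0^{J\beta^2/\kappa}\sqrt{\frac{2J}{\kappa z}}\,dz\le\frac{3J\beta}{\kappa}.$$

For $\beta/2\le\alpha\le2\beta$, and regardless of $y_0$,

$$\Big(\alpha-\frac{\varphi(\alpha)U(y)}{J\sin\alpha}\Big)'=\frac\kappa J+O(J^{-2}).$$

Hence $\alpha$ goes on from $\beta$ to $2\beta$ in time $J\beta/\kappa+O(1)$.

System (11) is invariant under $(\ell,\alpha)\mapsto(-\ell,-\alpha)$. Each admissible $y_0$ thus defines a complete crossing from $\alpha=-2\beta$ to $\alpha=2\beta$. Fix one admissible point $y^\circ$ for each zone modulo $2\pi$. For large $J$, its crossing takes at most $3J/\kappa$ times the angular width $4\beta$ of the zone.

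At a direction in $\Theta$, the crossing can be prolonged at will. Choose $y_1$ with $V'(y_1)<0$, and let $y_*$ be the largest minimizer of $V$ on $[y_1,\infty)$. Then $(y_*,0)$ is an equilibrium of (11). By analyticity, $y^\circ$ can be chosen so that every $y_0\in(y_*,y^\circ]$ is admissible.

The crossing time is continuous in $y_0$, because $\alpha'=\kappa/J>0$ at the edges of the zone. It tends to infinity as $y_0\downarrow y_*$. Every duration longer than that for $y^\circ$ is therefore attained.

**Step 3: Joining the crossings.** To use a chosen crossing of zone $l$, the solution must enter the zone with a prescribed value of $y_l$ modulo the period of $U_l$. Across the preceding gap $G$, this coordinate changes by

$$J\int_G\frac{\sin(\theta-\theta_l)}{\kappa+u_lh_l(\theta)}\,d\theta .$$

The sine is negative on $G$. For small $u_l$, the derivative of this expression with respect to $u_l$ is thus at least a positive constant times $J$. Some $u_l=O(1/J)$ gives the prescribed value, and the gap then takes time $J|G|/\kappa+O(1)$.

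Call the upper edges of the zones of $\Theta+2\pi\mathbb Z$ *checkpoints*. Start at a checkpoint, at time $\ell=\theta/\Omega$. Suppose that a checkpoint is reached at time $\theta/\Omega+O(1)$, and that the next one lies an angle $A\le\eta/4$ ahead.

Using the points $y^\circ$, and counting each gap as $J|G|/\kappa$, the passage takes at most $3JA/\kappa$. The time available is

$$A/\Omega+O(1)\ge4JA/\kappa-O(1),$$

which is longer when $J$ is large. Prolong the last crossing so that this count gives an arrival exactly on time. Then choose the constants $u_l$ in order. They change the arrival time by $O(1)$, with a bound independent of the error at the previous checkpoint.

Between two checkpoints, $\theta$ stays between their angles. Hence $|\theta-\Omega\ell|\le\eta/4+O(\Omega)\le\eta/2$ for large $J$. ∎

### C. Selection of the parameters

The parameters are chosen in the following order, and depend only on $\varepsilon$.

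1. The equation
$$z^2+\xi z+1+\exp\big(-(1+\varepsilon)\xi z\big)=0\tag{12}$$
has a simple root $z=\mathrm i\sqrt2$ at $\xi=0$, where $dz/d\xi=\varepsilon/2$. Choose $\xi_0>0$ so that it has a root with positive real part for all $0<\xi\le\xi_0$.

2. Choose $0<\gamma\le\frac14$ with $8\gamma^2\le\xi_0^2$ and $\sin(\gamma(1+\varepsilon))>\gamma$. The three points
$$\Phi_r=\gamma^{-1}(\sin\gamma r,\ 1+\cos\gamma r),\qquad r\in\{1-\varepsilon,\,1,\,1+\varepsilon\},$$
lie on a circle, and their first coordinates lie on both sides of 1. Their triangle therefore contains a disc of some radius $\sigma\in(0,1]$ centered at a point $(1,f)$, where $f\ge1/\gamma$.

3. Choose $\eta>0$ with $\eta(\pi/\gamma+3+f)\le\sigma/8$. Choose $b\ge240/\sigma$ large enough for Section IV-A.

4. Choose $v\ge2$ so large that Lemma 1 applies with $\kappa=f/v$.

5. Choose $J\ge J_0$ so large that $\lambda_0:=4\gamma^2J\ge4C_0(b^2+4)$. Here $C_0$ is the absolute constant in (15) below.

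Any arm close enough to the nominal one has, at every configuration, an inertia eigenvalue $\mu\ge J/2$. In particular, $\lambda_0\le\lambda_2$.

By (4), there are $d_i^0\in[2\varepsilon/p,\bar d_i]$ with $d_m^0+d_s^0=2(1+\varepsilon)/p$. With these constant delays, the characteristic function of the linearization has the factor

$$\mu\lambda^2+\lambda+p+p\exp\big(-(1+\varepsilon)\lambda/p\big).$$

The substitution $\xi=(p\mu)^{-1/2}$, $\lambda=p\xi z$ reduces its zeros to the roots of (12). If $\lambda_0p>1$, then $\xi^2<8\gamma^2\le\xi_0^2$. This proves Theorem 1(b).

### D. Selection of the delays

Let $\lambda_0p\le1$, and consider first the nominal arm. Put $\omega=\gamma p$ and $\Omega=\omega/v$. Since $f\ge1/\gamma$, the bound $\Omega\le\kappa/(4J)$ holds, and Lemma 1 supplies a curve $X$.

With $\delta=(d_s^0-d_m^0)/2$, define the references

$$x_i^*(t)=X(vt_i),\qquad t_m=t,\qquad t_s=t+\pi/\omega+\delta.$$

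The delays are

$$d_s=r_m/p+\delta,\qquad d_m=r_s/p-\delta,\qquad r_i(t)\in\{1-\varepsilon,\,1,\,1+\varepsilon\}.$$

They lie in $[d_i^0-2\varepsilon/p,\ d_i^0]$, and so obey A1. Also, $pd_i\le2$ and $p|\delta|\le1$.

Let $R_i$ be the rotation by the angle $\omega t_i$. Robot $i$ receives the reference position

$$x_j^*(t-d_j)=X\big(v(t_i\pm\pi/\omega-r_i/p)\big),$$

with the upper sign for the master. Integrating the first inequality in (7) gives the force that the delayed spring supplies:

$$\big\|p[x_j^*(t-d_j)-x_i^*(t)]-vR_i\Phi_{r_i}\big\|\le\eta v(\pi/\gamma+2).\tag{13}$$

Both inequalities in (7) together give the force that the reference requires:

$$\big\|H(x_i^*)\ddot x_i^*+\Gamma(x_i^*,\dot x_i^*)+\dot x_i^*-vR_i(1,f)\big\|\le\eta v(1+f).\tag{14}$$

Start at a time late enough for all these quantities to be defined. Use the history $x_i=x_i^*$ and $\psi_i=-\chi(x_i)$, for which $P_i=0$. Put $\tilde x_i=x_i-x_i^*$ and $E_i=\dot{\tilde x}_i+\tilde x_i$.

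For a small $\varrho>0$, consider the maximal time interval on which $\|E_i\|\le\varrho$ and $|P_i|\le1$ for both robots. On this interval, $\|\tilde x_i\|\le\varrho$, $\|\dot{\tilde x}_i\|\le2\varrho$ and $\|\dot x_i\|\le2v$. The next two estimates improve both defining bounds by a factor of two, which shows that the interval is infinite.

**The waist.** By (5), the variables $z_i=\psi_i+P_i$ satisfy $\dot z_i=F_{0i}$. With time measured in units of $1/p$, this reads

$$z_i'=z_j(t-d_j)-z_i+g_i,\qquad|g_i|\le2,\quad d_j\le2.$$

Let $W(t)$ be the length of the smallest interval that contains the values of both $z_i$ on $[t-2,t]$. Initially $W\le4/b\le1$.

If $g_i=0$, this interval is forward invariant. Normalize it to $[0,W]$ at time 0, with $z_m(0)\ge W/2$, by a translation and possibly a reflection. Then $z_m\ge\exp(-5)W/2$ on $[0,5]$, and so $z_s\ge\exp(-5)W/4$ on $[3,5]$.

By comparison, the inputs $g_i$ change each solution by at most $2t$. Therefore

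$$W(t+5)\le\big(1-\tfrac14\exp(-5)\big)W(t)+20,$$

and $W$ grows by at most 20 in between. Thus $W$ has an absolute bound. Returning to the time variable of (5),

$$|F_{0i}|\le C_0p\le\frac1{4(b^2+4)},\tag{15}$$

where $C_0$ is an absolute constant.

Equation (5) also gives

$$\frac{d}{dt}(P_i-\chi)=-\frac{(P_i-\chi)+\chi-aF_{0i}}{a}.$$

It follows that $|P_i-\chi|\le2/b+\frac14$, and hence that $|P_i|\le\frac12$.

**The shoulder and elbow.** Equations (5), (6), (13) and (14) give

$$H(x_i)\dot E_i=vR_i\big[\Phi_{r_i}-(1,f)\big]+\mathcal R_i,\qquad\|\mathcal R_i\|\le\frac{\sigma v}{4}+O(\varrho)\le\frac{\sigma v}{2},\tag{16}$$

when $\varrho$ is small.

At sampling instants spaced by $\tau$, select $r_i$ to minimize the inner product of $H^{-1}E_i$ with $R_i[\Phi_{r_i}-(1,f)]$. Hold this value until the next instant. Because the triangle contains the disc of radius $\sigma$ about $(1,f)$, the minimum is at most $-\sigma\|H^{-1}E_i\|$.

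The functions $H^{-1}E_i$ and $R_i$ are Lipschitz in time, with constants independent of $\tau$. Hence

$$E_i\cdot\dot E_i\le-\frac{\sigma v}{2}\|H^{-1}E_i\|+O(\tau).$$

For small $\tau$, the right side is negative whenever $\|E_i\|\ge\varrho/2$. Thus $\|E_i\|\le\varrho/2$.

Both robots therefore follow their references forever. Their speeds are at least $(1-\eta)v-2\varrho\ge1$. Integrating the first inequality in (7) from $vt_m$ to $vt_s$ gives

$$\|x_m-x_s\|\ge\frac v\omega\Big[2\cos\frac\gamma2-\eta(\pi+\gamma)\Big]-2\varrho\ge\frac1p$$

for small $\varrho$. The values selected along this solution define piecewise constant delays as functions of time. Shifting the initial time to zero and undoing the scaling $k=1$ proves Theorem 1(a) for the nominal arm.

### E. Nearby arms

Let $\|M-M^\circ\|_{C^1}\le\zeta$. Since $M$ is independent of $\psi$, the identity $\dot P=F_0-\dot\psi$ remains exact. The derivation of (15) is therefore unchanged.

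On the interval considered in Section IV-D, the torques, velocities and accelerations have bounds independent of $p\le1/\lambda_0$. Hence $P=a\dot\vartheta+O(\zeta)$, and the second equation in (5) gains a term $O(\zeta)$, uniformly in $p$.

For small $\zeta$, the two estimates become $|P_i|\le\frac34$ and $\|\mathcal R_i\|\le\frac34\sigma v$. Both retain a strict margin, so the same argument applies. This completes the proof of Theorem 1. ∎

*Remark 4.* The massless links are thus only a convenience. The theorem also holds for light rigid links, a small waist rotor, and small changes of the geometry.

## V. A Closed-Form Example

If only P1–P3 are required, the circular motion can be written explicitly. It then needs neither switching delays nor equal damping. Take

$$M(q)=\mu(\|q\|)\,I_2,\qquad\mu(R)=2+\cos R.\tag{17}$$

This matrix is smooth and satisfies P1–P3. It is not periodic in the coordinates of $q$.

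**Theorem 2.** *For the inertia (17), and all positive gains and delay bounds with $p(\bar d_m+\bar d_s)>2\sqrt{k_mk_s}$, system (2) has a nonconstant periodic solution for some constant delays obeying A1.*

*Proof.* Let robot $i$ rotate at rate $\omega$ on a circle of radius $R_i$ about the origin. Let the position that it receives lag the direction opposite to $q_i$ by an angle $\alpha_i$. These lags are compatible with constant delays whenever $\omega(d_m+d_s)=\alpha_m+\alpha_s$.

The tangential and radial components of (2) are

$$k_i\omega R_i=pR_j\sin\alpha_i,\qquad 2+\cos R_i-\frac{R_i}2\sin R_i=\frac p{\omega^2}\Big(1+\frac{R_j}{R_i}\cos\alpha_i\Big).\tag{18}$$

Define $\alpha_i\in(0,\pi/2)$ by the first equation. As $\omega\to0$ and $R_m/R_s\to\sqrt{k_s/k_m}$,

$$\frac{\alpha_m+\alpha_s}{\omega}\to\frac{2\sqrt{k_mk_s}}{p}<\bar d_m+\bar d_s.$$

Fix a small $\omega$ and a small neighborhood of this ratio, so that the required delays can be chosen within A1. The right sides of the radial equations are continuous and bounded on that neighborhood.

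Choose large integers $N_m,N_s$ such that all ratios in the box $|R_i-2\pi N_i|\le\pi/2$ lie in the neighborhood. On the faces $R_i=2\pi N_i\mp\pi/2$, the left side of the $i$th radial equation equals $2\pm R_i/2$. For large $N_i$, the difference between its two sides therefore has opposite signs on these faces. The Poincaré-Miranda theorem gives a point of the box at which both radial equations hold. ∎

## VI. Conclusions

This paper has shown that knowledge of the robot model cannot, in general, relax the damping condition of P+d teleoperation under A1. For each $\varepsilon$, there are fixed three-joint arms that need at least $1/(1+\varepsilon)$ of the damping prescribed by (1), at every stiffness, when the two sides have equal damping and equal delay bounds. In the overdamped range, the obstruction is a large-amplitude motion that linearization does not detect and that a faster velocity observer does not remove.

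The arms have a large offset and large rotor inertias, and the motion uses unlimited joint travel. The delays in Theorem 1(a) vary by at most $2\varepsilon k/p$, but they switch rapidly and may deliver samples out of order. It remains open whether a fixed revolute arm can approach the threshold at all gains with constant delays, and whether two joints suffice.

## References

[1] D. Lee and M. W. Spong, "Passive bilateral teleoperation with constant time delay," *IEEE Trans. Robotics*, vol. 22, no. 2, 2006.

[2] E. Nuño, R. Ortega, N. Barabanov and L. Basañez, "A globally stable PD controller for bilateral teleoperators," *IEEE Trans. Robotics*, vol. 24, no. 3, 2008.

[3] E. Nuño, L. Basañez, R. Ortega and M. W. Spong, "Position tracking for non-linear teleoperators with variable time delay," *Int. J. Robotics Research*, vol. 28, no. 7, 2009.

[4] C.-C. Hua and X. P. Liu, "Delay-dependent stability criteria of teleoperation systems with asymmetric time-varying delays," *IEEE Trans. Robotics*, vol. 26, no. 5, 2010.

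[5] Y. Yang, D. Constantinescu and Y. Shi, "Globally stable output feedback synchronization of teleoperation with time-varying delays," arXiv:1803.08159, 2018.

[6] "Stability boundaries and motor performance in delayed robot-mediated dyadic interactions," arXiv:2510.14511, 2025.

[7] H. Wang, "Towards manipulability of interactive Lagrangian systems," arXiv:1806.06723, 2018.

[8] V. I. Arnold, V. V. Kozlov and A. I. Neishtadt, *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed., Springer, 2006, ch. 6.

[9] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

[10] A. V. Proskurnikov and G. Calafiore, "New results on delay robustness of consensus algorithms," arXiv:2009.02714, 2020.
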